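# Learning the Multi-Task Information Bottleneck from Few Tasks, Beyond Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many training tasks are needed to learn a compressed representation that is nearly optimal for unseen tasks. The encoder is restricted only by its information rate $R$, and each task has $k$ possible labels. We prove that, at any fixed rate and accuracy, the relevance-rate function can be attained from $\exp(O((\ln\ln k)^2))$ tasks, whatever the input alphabet and the number of possible tasks. The earlier guarantee of this kind is linear in $k$ and covers only hard clustering. We also show that our bound cannot follow from the principle that compression prevents overfitting. Making every encoder of rate $R$ generalize to accuracy $\epsilon$ takes $O(kR/\epsilon^2)$ tasks, which is tight up to a factor $k^{o(1)}$ once $R$ and $1/\epsilon$ exceed a threshold $k^{o(1)}$. Even one-bit encoders can overfit with more tasks than our learner uses. The learning theorem rests instead on a strong data processing inequality satisfied by optimal encoders.

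## I. Introduction

A shared representation is trained on the tasks at hand and then used on others. Its value therefore depends on a population of tasks, of which the designer has seen only a sample. Labels can be very rich, as when they are captions, rankings or segmentations. A guarantee that asks for as many tasks as there are possible labels is then of little use.

Vera, Rey Vega and Piantanida [1] formulated multi-task learning as an Information Bottleneck (IB) problem [2] in which the task index is side information at the decoder. They characterized the best shared representations through a relevance-rate function, and proposed the rate as the measure of model complexity. Their evidence for its regularizing effect was numerical, and they left the statistical theory open.

We study this question for generalization across tasks, where it has two parts. Can the relevance-rate function be attained from few tasks? Does a small rate by itself ensure that an encoder generalizes? The two parts turn out to have different answers.

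### A. Related work

Finite-sample bounds for the IB [3], [4] concern new examples from a fixed source. Stiles and Wornell [5] solve the multi-task IB for Gaussian sources with known task weights. The transfer bounds of Baxter [6] and of Maurer, Pontil and Romera-Paredes [7] do concern new tasks, but they depend on the capacity of a class of encoders. For unrestricted encoders, such capacity terms grow with the input alphabet.

The closest work is that of Krupka and Tishby [8]. They cluster objects using randomly sampled features, which play the role of our tasks, and bound the information retained about unobserved features. Their result is uniform over hard clusterings and independent of the number of objects. At fixed accuracy and up to logarithms, it requires a number of features linear in both the number of clusters and the feature alphabet.

Learnability without uniform convergence is known in other problems, notably stochastic convex optimization [9]. Our main proof draws on three existing ideas: conditioning on a few samples to remove correlations [10], [11], the ordering by density used in principal partitions [12], and the conditional copies of Zhang and Yeung [13]. Our uniform upper bound uses the PAC-Bayesian change of measure [14].

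Briët, Dvir and Gopi [15] related failures of uniform convergence for smooth Boolean functions to locally decodable codes. We adapt that idea to mutual information, using the derivative encodings of [16], [17] and the codes of Efremenko [18].

### B. Our contribution

Theorem 1 reduces the dependence on the label alphabet from linear to quasi-polylogarithmic, and competes with all soft encoders of a given rate. It also shows that the relevance-rate function computed from the sampled tasks is accurate in expectation.

Theorems 2 and 3 determine what a rate constraint guarantees on its own. The number of clusters in [8] can be replaced by the rate, which is at most its logarithm. The linear dependence on the label alphabet, however, is necessary up to $k^{o(1)}$. Moreover, uniform convergence fails at the sample size of Theorem 1.

Section II states the problem and the results. Section III proves the learning theorem, and Section IV constructs compressed encoders that overfit. Section V concludes, and the remaining proofs are in the Appendices.

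## II. Problem Definition and Main Result

### A. Notation and conventions

All alphabets are finite and information is measured in nats. Relative entropy is denoted by $\mathcal D(\cdot\|\cdot)$. We write $k=|\mathcal Y|\ge2$ and $\Lambda=\ln k$. An *encoder* is a channel $P_{U|X}$ with an arbitrary finite output alphabet, and we refer to it by its output $U$.

### B. Multi-task learning with sampled tasks

The inputs are common to all tasks, so a source has the form
$$P_{XYZ}(x,y,z)=\pi(z)P_X(x)P_{Y|XZ}(y|x,z).$$
The encoder sees only $X$, and the decoder sees $(U,Z)$. The rate is $I(X;U|Z)=I(X;U)$, and the relevance is
$$\mu_\pi(U)=I(Y;U|Z)=\sum_z\pi(z)\,I(Y;U|Z=z).$$

**Definition 1.** The relevance-rate function and the value of its supporting line of slope $s\ge0$ are
$$L_\pi(R)=\max_{I(X;U)\le R}\mu_\pi(U),\qquad G_\pi(s)=\max_U\{\mu_\pi(U)-sI(X;U)\}.$$

The quantity $V_\lambda$ of [1] equals $\lambda G_\pi((1-\lambda)/\lambda)$.

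**Lemma 1.** The vectors $\big(I(X;U),(I(Y;U|Z=z))_z\big)$ form a compact convex set. The function $G_\pi(s)$ is convex in $\pi$, is non-increasing in $s$, lies in $[0,\Lambda]$, and vanishes for $s\ge1$. The function $L_\pi$ is concave, $L_\pi(0)=0$, and
$$L_\pi(R)=\min_{0\le\sigma\le1}\{G_\pi(\sigma)+\sigma R\}.\tag{1}$$

*Proof:* Time sharing gives convexity of the set, and the support lemma [19, App. C] gives compactness. The claims about $G_\pi$ follow because $\mu_\pi(U)$ is linear in $\pi$ and at most $\min\{I(X;U),\Lambda\}$. Finally, $L_\pi$ is concave and non-decreasing with $0\le L_\pi(R)\le R$. It therefore has a supporting line of slope in $[0,1]$ at every point. ∎

A *learner* knows $P_X$ and the catalogue of channels $P_{Y|XZ}$, but not $\pi$. It observes $T$ independent tasks drawn from $\pi$ and returns an encoder. No bound below depends on $|\mathcal X|$ or $|\mathcal Z|$. In particular, the catalogue may consist of all channels whose entries have a given numerical precision. We denote the empirical distribution of the observed tasks by $\hat\pi_T$.

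### C. Main results

**Theorem 1.** Let $R\ge1/2$, $0<\epsilon\le1/2$ and $r=\lceil\log_2(14\Lambda/\epsilon)\rceil$. For an absolute constant $C$, there is a learner that uses
$$T\le(2R/\epsilon)^{Cr^2/\epsilon^2}$$
tasks, always returns an encoder with $I(X;U)\le R$, and satisfies, for every $\pi$,
$$\mathbb E\,\mu_\pi(U)\ge(1-\epsilon)L_\pi(R)-\epsilon.\tag{2}$$
Moreover, for every $T'\ge RT/\epsilon$,
$$L_\pi(R)\le\mathbb E\,L_{\hat\pi_{T'}}(R)\le\frac{L_\pi(R)+2\epsilon}{1-\epsilon}.\tag{3}$$

Since $L_\pi(R)\le R$, any fixed additive accuracy at a fixed rate is reached with $\exp(O((\ln\ln k)^2))$ tasks as $k\to\infty$. Some growth with $k$ is unavoidable. Appendix C shows that every learner needs $\Omega(\ln\ln k)$ tasks.

We next consider guarantees that hold for all encoders, however they were trained.

**Theorem 2.** For every source and $\zeta\in(0,1)$, with probability at least $1-\zeta$, all encoders simultaneously satisfy
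$$|\mu_{\hat\pi_T}(U)-\mu_\pi(U)|\le8\sqrt{\frac{k\,[I(X;U)+\ln(3/\zeta)]}{T}}.$$

*Proof:* See Appendix A. ∎

For the converse it suffices to consider hard clusterings. Define
$$\Delta_T(R)=\mathbb E\max_U\big[\mu_{\hat\pi_T}(U)-\mu_\pi(U)\big],$$
where the maximum is over deterministic encoders with at most $e^R$ values. All of these have rate at most $R$.

**Theorem 3.**

1. There is an absolute constant $c$ such that, for all sufficiently large $k$ and all $R\ge k^{c/\ln\ln k}$, some source with $k$ labels satisfies
$$\Delta_T(R)\ge k^{-c/\ln\ln k}\min\big\{1,\sqrt{kR/T}\big\}\quad\text{for every }T.$$
2. For every $\nu\ge1$ there is $\epsilon_\nu>0$ such that, for all sufficiently large $k$, some source with $k$ labels satisfies
$$\Delta_T(\ln2)\ge\epsilon_\nu\quad\text{for every }T\le\exp\big((\ln\ln k)^\nu\big).$$

Taking $\nu=3$ gives the separation. At sample sizes for which Theorem 1 attains any prescribed accuracy, one-bit encoders can still overfit by an absolute constant.

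## III. Learner Analysis

### A. Proof summary

By the minimax theorem, it will suffice to treat $\pi$ as random with a known prior. Imagine an adviser who knows $\pi$ and uses an optimal encoder $U$. The adviser may send sampled tasks and a few bits. We show that some short message is almost as good as $U$ for the objective defining $G_\pi(s)$: the relevance it loses is compensated by the rate it saves. A short message can then be imitated from a further sample of tasks.

The parameters are
$$\gamma=\frac{\epsilon}{2R},\qquad\delta=\frac\epsilon{14},\qquad\eta=\frac\epsilon{3r},\qquad p=\lceil2/\eta^2\rceil,\qquad n=2p,$$
$$\alpha_\ell=(1+\eta)^{p-\ell},\qquad\kappa_\ell=\frac{\delta\gamma^{n-\ell}}{\lceil\log_2k\rceil}\qquad(0\le\ell\le n),$$
$$M=\Big\lceil\frac{\Lambda}{\gamma\kappa_0}\Big\rceil,\qquad N=\Big\lceil M\Big(\frac{\Lambda+3}{\delta}\Big)^4\Big\rceil,\qquad T_0=N(M+1).$$
Since $\gamma\le1/2$ and $\ln(1+\eta)\ge\eta/2$,
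$$\alpha_n\le e^{-1/\eta}\le2^{-r}\le\frac\delta\Lambda,\qquad\sum_{\ell<n}\kappa_\ell\le\kappa_n\le\delta.\tag{4}$$

Fix a finitely supported prior on $\pi$. Let $\bar\pi$ be the posterior mean of $\pi$ after $T_0$ tasks, and put
$$g(s)=\mathbb E\,G_\pi(s),\qquad\bar g(s)=\mathbb E\,G_{\bar\pi}(s).$$
These are the best expected objective values with and without knowledge of $\pi$.

### B. A chain of hints

Fix $s\in[\gamma,1]$. Draw $\pi$ from the prior, draw $X\sim P_X$ independently, and generate $U$ with an encoder attaining $G_\pi(s)$. Set $\Theta=(\pi,U)$ and $A=I(\Theta;X)=I(U;X|\pi)$.

A *hint* is any finite random variable $V$ generated from $(\Theta,X)$. The test pair $(Z,Y)$ is generated with fresh randomness, with $Z\sim\pi$ and $Y\sim P_{Y|XZ}$. Since $Y$ is independent of $\pi$ given $Z$,
$$g(s)=I(\Theta;Y|Z)-sA.\tag{5}$$
As $g(s)\ge0$, we have $A\le\Lambda/\gamma$. For a hint $V$, define
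$$a(V)=I(\Theta;X|V),\qquad b(V)=I(\Theta;Y|Z,V),$$
$$i(V)=I(V;X|\Theta),\qquad j(V)=I(V;Y|Z,\Theta).$$
Thus $a$ and $b$ measure the rate and relevance that $V$ misses, while $i$ and $j$ measure what it adds.

**Lemma 2.** Every hint satisfies $j(V)\le s\,i(V)$.

*Proof:* For each value of $\pi$, the pair $(U,V)$ is an encoder, and its objective value is at most that of $U$. Subtract the two values using the chain rule, and average over $\pi$. ∎

**Definition 2.** An *extension of size $m$* of $V$ is a hint $(V,S,W)$ of the following form. The list $S$ contains a fixed number of tasks, at most $Nm$, which are i.i.d. with law $\pi$ given $(\Theta,X,V)$. The string $W\in\{0,1\}^m$ is generated from $(\Theta,X,V,S)$ by an arbitrary channel.

Successive extensions of sizes $m$ and $m'$ form an extension of size $m+m'$.

Let $V_{-1}$ be constant. For $\ell=0,\dots,n$, choose an extension $V_\ell$ of $V_{\ell-1}$, of size $m_\ell\ge0$, that minimizes
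$$a(V_\ell)+\alpha_\ell\,i(V_\ell)+\kappa_\ell m_\ell.$$
A minimizer exists, since only finitely many sizes can improve on the empty extension and the corresponding sets of channels are compact. Write $a_\ell,b_\ell,i_\ell,j_\ell$ for the values at $V_\ell$. Thus $a_{-1}=A$, $i_{-1}=0$, and $i_\ell$ is non-decreasing.

Comparison with the empty extension gives
$$a_{\ell-1}-a_\ell\ge\alpha_\ell(i_\ell-i_{\ell-1})+\kappa_\ell m_\ell.\tag{6}$$
Comparison with any further extension $V'$ of $V_\ell$, of size $m$, gives
$$a_\ell-a(V')\le\alpha_\ell\big(i(V')-i_\ell\big)+\kappa_\ell m.\tag{7}$$
The key step is that (7), a statement about the input, passes to the label.

**Lemma 3.** Every extension $V'$ of $V_\ell$ of size $m$ satisfies
$$b_\ell-b(V')\le\alpha_\ell\big(j(V')-j_\ell\big)+\kappa_\ell(m+1).\tag{8}$$
In addition, $b_n\le2\delta$.

*Proof:* Write $V=V_\ell$ and $V'=(V,E)$. Draw $\tilde E$ from the conditional law of $E$ given $(\Theta,V,Z,Y)$, conditionally independently of $X$. Then $(\Theta,V,Z,Y,\tilde E)$ has the same law as $(\Theta,V,Z,Y,E)$.

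The tasks in $E$ are i.i.d. with law $\pi$ given $(\Theta,V,Z,Y)$. Hence $Z$ and the tasks in $\tilde E$ are i.i.d. with law $\pi$ given $(\Theta,X,V)$. It follows that $\tilde V=(V,Z,\tilde E)$ is an extension of $V$ of size $m+1$, with one bit unused.

By data processing,
$$i(\tilde V)-i(V)=I(\tilde E;X|\Theta,V,Z)\le I(\tilde E;Y|\Theta,V,Z)=j(V')-j(V).$$
Since $Z$ is independent of $X$ given $(\Theta,V)$, we have $a(V)\ge I(\Theta;X|V,Z)$. The chain rule therefore gives
$$a(V)-a(\tilde V)\ge I(\Theta;\tilde E|V,Z)-I(\Theta;\tilde E|V,Z,X),$$
$$b(V)-b(V')=I(\Theta;\tilde E|V,Z)-I(\Theta;\tilde E|V,Z,Y).$$
To compare the last terms, use $I(\Theta;Y|V,Z,X)=0$ and then the construction of $\tilde E$:
$$\begin{aligned}I(\Theta;\tilde E|V,Z,X)&\le I(\Theta;\tilde E|V,Z,X,Y)\\&=H(\tilde E|V,Z,X,Y)-H(\tilde E|\Theta,V,Z,Y)\\&\le I(\Theta;\tilde E|V,Z,Y).\end{aligned}$$
Thus $b(V)-b(V')\le a(V)-a(\tilde V)$. Applying (7) to $\tilde V$ proves (8).

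For the last claim, $(V_n,Z,Y)$ is an extension of $V_n$ of size $\lceil\log_2k\rceil$. It increases $i$ by at most $\Lambda$. It decreases $a$ by at least
$$I(\Theta;X|V_n,Z)-I(\Theta;X|V_n,Z,Y)=I(\Theta;Y|V_n,Z)=b_n.$$
By (7) and (4), $b_n\le\alpha_n\Lambda+\kappa_n\lceil\log_2k\rceil\le2\delta$. ∎

**Lemma 4.** We have $\sum_\ell m_\ell\le M$. There is an index $h\in\{0,\dots,p\}$ such that
$$i_h\le\eta A,\qquad b_h\le s\,a_h+2s\eta A+3\delta.$$

*Proof:* Summing (6) gives
$$\sum_{\ell=0}^n\big[\alpha_\ell(i_\ell-i_{\ell-1})+\kappa_\ell m_\ell\big]\le A.$$
In particular, $\sum_\ell m_\ell\le A/\kappa_0\le M$. Since the $\alpha_\ell$ decrease geometrically,
$$\sum_{\ell=0}^p\alpha_\ell i_\ell\le\frac{1+\eta}{\eta}\sum_{\ell=0}^p\alpha_\ell(i_\ell-i_{\ell-1})\le\frac{2A}\eta.$$
Some $h\le p$ therefore satisfies $\alpha_hi_h\le\eta A$. As $\alpha_h\ge1$, also $i_h\le\eta A$.

Put $d_\ell=s\,i_\ell-j_\ell$, which is non-negative by Lemma 2. Summation by parts with the decreasing weights $\alpha_\ell$ gives
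$$\sum_{\ell=h+1}^n\alpha_{\ell-1}(d_{\ell-1}-d_\ell)\le\alpha_hd_h\le s\eta A.\tag{9}$$
Now apply (8) to each successive pair in the chain. Using (4), (9), $\alpha_{\ell-1}=(1+\eta)\alpha_\ell$ and $\kappa_{\ell-1}=\gamma\kappa_\ell\le s\kappa_\ell$, we obtain
$$\begin{aligned}b_h&\le\sum_{\ell=h+1}^n\big[\alpha_{\ell-1}(j_\ell-j_{\ell-1})+\kappa_{\ell-1}m_\ell\big]+3\delta\\&\le s(1+\eta)\sum_{\ell=h+1}^n\big[\alpha_\ell(i_\ell-i_{\ell-1})+\kappa_\ell m_\ell\big]+s\eta A+3\delta.\end{aligned}$$
By (6), the last sum is at most $a_h$, and $a_h\le A$. ∎

### C. From a hint to an encoder

**Lemma 5.** For every finitely supported prior and every $\sigma\ge\gamma$,
$$\bar g(\sigma)\ge g\big(\sigma/(1-\epsilon)\big)-6\delta.$$

*Proof:* Keep $s\in[\gamma,1]$ fixed. The hint $V_h$ consists of a list $S$ of at most $NM$ tasks and a string $W$ of at most $M$ bits. Draw further tasks $Z_1,\dots,Z_N$ from $\pi$. The input $X$ is independent of $\pi$ and all the tasks jointly, so
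$$\sum_{t=1}^NI(Z_t;X,W|S,Z_1,\dots,Z_{t-1})=I(Z_1,\dots,Z_N;W|S,X)\le M.$$
For some fixed $t$, the list $S^+=(S,Z_1,\dots,Z_{t-1})$ therefore satisfies
$$I(Z;X,W|S^+)\le M/N.\tag{10}$$

Consider the learner that observes $S^+$ and returns the encoder $P_{W|X,S^+}$. This channel depends on the prior and the observed tasks, but not on the realized $\pi$. At most $T_0$ tasks are used. We bound the learner's expected rate and relevance.

The hint $V^+=(S^+,W)$ is an extension of $V_h$ of size one, and $i(V^+)=i_h$. By (7), $a(V^+)\ge a_h-\delta$. The expected rate is thus
$$I(W;X|S^+)=I(V^+;X)=A+i_h-a(V^+)\le A+i_h-a_h+\delta.\tag{11}$$

Let $P$ be the joint law constructed so far. Since $Y$ is independent of $S^+$ given $Z$,
$$I_P(W;Y|Z,S^+)=I(V^+;Y|Z)\ge I(V_h;Y|Z)\ge I(\Theta;Y|Z)-b_h.\tag{12}$$
The learner's expected relevance is the same conditional mutual information, evaluated under
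$$P'=P_{S^+}P_{XW|S^+}P_{Z|S^+}P_{Y|XZ}.$$
By (10) and Pinsker's inequality, the two laws of $(S^+,X,W,Z,Y)$ differ in total variation by at most $\tau=(\delta/(\Lambda+3))^2$.

Use the decoder $(1-\tau)P_{Y|WZS^+}+\tau/k$, whose log-loss lies in $[0,\ln(k/\tau)]$. Comparing its risks under $P$ and $P'$ shows that
$$H_{P'}(Y|W,Z,S^+)-H_P(Y|W,Z,S^+)\le\tau\ln(k/\tau)+2\tau\le\sqrt\tau(\Lambda+3)=\delta.$$
The entropy $H(Y|Z,S^+)$ is the same under both laws. The learner therefore loses at most $\delta$ relative to (12).

No learner using at most $T_0$ tasks has expected objective value above $\bar g(s)$. Combining (5), (11), (12) and Lemma 4 gives
$$\bar g(s)\ge g(s)-3s\eta A-5\delta.\tag{13}$$

It remains to remove $A$, which may be large. Evaluating the same optimal encoders at a smaller slope gives $g((1-3\eta)s)\ge g(s)+3s\eta A$. Hence
$$\bar g(s)\ge2g(s)-g((1-3\eta)s)-5\delta.\tag{14}$$
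This also holds for $s>1$, where $g(s)=\bar g(s)=0$.

Put $s_t=\sigma(1-3\eta)^{-t}$ and $D_t=g(s_t)-\bar g(\sigma)-5\delta$. Since $\bar g(\sigma)\ge\bar g(s_t)$, inequality (14) gives $2D_t\le D_{t-1}$. Thus $D_r\le2^{-r}\Lambda\le\delta$. Finally, $(1-3\eta)^r\ge1-\epsilon$, so $g(s_r)\ge g(\sigma/(1-\epsilon))$. ∎

### D. Proof of Theorem 1

Let $\Gamma$ be the set of positive multiples of $\gamma$ not exceeding $1+\gamma$, so that $|\Gamma|\le2/\gamma$. Take $T=JT_0$ tasks, where $J=\lceil2\Lambda/(\gamma\delta)\rceil$. The quantities $\Lambda$, $1/\delta$ and $\lceil\log_2k\rceil$ are at most $2^{O(r)}$, while $n=O(r^2/\epsilon^2)$ and $1/\gamma\ge2$. Hence $T$ has the asserted size.

Fix a finitely supported prior. Let $\mathbb E_t$ denote expectation given the first $tT_0$ tasks, and put $\bar\pi_t=\mathbb E_t\pi$. By convexity, the increments
$$\xi_{t,s}=\mathbb E_tG_{\bar\pi_{t+1}}(s)-G_{\bar\pi_t}(s)$$
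are non-negative. For each $s$, their expectations sum over $t$ to at most $\Lambda$. Some $t<J$ therefore satisfies $\mathbb E\sum_{s\in\Gamma}\xi_{t,s}\le\delta$.

Apply Lemma 5 with the posterior at time $t$ as the prior. Concavity of $L_\pi$ gives
$$G_\pi\big(s/(1-\epsilon)\big)\ge L_\pi((1-\epsilon)R)-sR\ge(1-\epsilon)L_\pi(R)-sR.$$
Consequently, for every $s\in\Gamma$,
$$G_{\bar\pi_t}(s)+sR\ge(1-\epsilon)\mathbb E_tL_\pi(R)-6\delta-\xi_{t,s}.$$
Each $\sigma\in[0,1]$ has a point of $\Gamma$ in $(\sigma,\sigma+\gamma]$. By (1) and monotonicity of $G$,
$$\mathbb E\,L_{\bar\pi_t}(R)\ge(1-\epsilon)\mathbb E\,L_\pi(R)-\gamma R-7\delta=(1-\epsilon)\mathbb E\,L_\pi(R)-\epsilon.$$
Relevance is linear in $\pi$. The learner that returns an encoder attaining $L_{\bar\pi_t}(R)$ therefore satisfies (2) on average over the prior.

To remove the prior, identify a learner with a map from $\mathcal Z^T$ to the relevance vectors of encoders of rate at most $R$. By Lemma 1, these maps form a compact convex set. For each $\pi$, the left side of (2) is affine and continuous on that set. The minimax theorem gives a learner satisfying (2) on any prescribed finite set of distributions $\pi$. By the finite intersection property, one learner satisfies it for all $\pi$.

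The first inequality in (3) is Jensen's inequality. For the second, resample $T$ training indices and one test index uniformly from the $T'$ observed tasks, and run the learner. By (2) applied to $\hat\pi_{T'}$, its expected test relevance is at least $(1-\epsilon)\mathbb EL_{\hat\pi_{T'}}(R)-\epsilon$.

The test index repeats a training index with probability at most $T/T'$, and the relevance is always at most $R$. Otherwise the test task is independent of the encoder, and the expected relevance is at most $L_\pi(R)$. The overall expectation is thus at most $L_\pi(R)+\epsilon$, which proves (3). ∎

## IV. Compressed Encoders That Overfit

### A. From codes to tasks

A low-rate encoder can depend on a long message through a codeword. If each message bit is the parity of many small blocks, a separate task can detect each bit.

**Lemma 6.** Let $Q\ge2$ be even, $\mathcal N$ a finite set, and $\mathcal V$ a finite vector space over $\mathbb F_2$. Let $C_w:\mathcal N\to\mathcal V$ be given for each $w\in\mathbb F_2^d$. Suppose that each $t\le d$ has a linear map $\lambda_t:\mathcal V\to\mathbb F_2$ and a family of disjoint $Q$-element blocks, covering a fraction $\theta>0$ of $\mathcal N$, such that
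$$\sum_{x\in B}\lambda_t(C_w(x))=w_t\quad\text{for every }w\text{ and every block }B\text{ of that family}.\tag{15}$$
If $k\ge2^Q|\mathcal N|/Q$, then for every integer $h\ge1$ some source with $k$ labels satisfies, for all $T$,
$$\Delta_T(h\ln|\mathcal V|)\ge\frac{\theta e^{-Q}}{2Q^2}\min\big\{1,\sqrt{hd/T}\big\}.$$

*Proof:* See Appendix B. ∎

### B. Proof of Theorem 3, part 1

Let $Q$ be a power of two, $\mathbb F=\mathbb F_Q$, $m\ge2$ and $\mathcal N=\mathbb F^m$. Index the message bits by $t\in\{1\}\times\mathbb F^{m-1}$, so that $d=Q^{m-1}$. The blocks for $t$ are the lines with direction $t$, and $\theta=1$.

For each $w$, choose a homogeneous polynomial $F_w$ of degree $D=mQ-1$ with $F_w(t)=w_t$ for all these directions. It is obtained by interpolating in $m-1$ variables, with total degree at most $(m-1)(Q-1)$, and then homogenizing.

Let $\mathcal V$ be the space of polynomials in $\xi=(\xi_1,\dots,\xi_m)$ of total degree less than $m$. Define $C_w(x)$ by truncating $F_w(x+\xi)$ to this space. Then
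$$\rho:=\ln|\mathcal V|=\binom{2m-1}{m}\ln Q\le4^m\ln Q.$$

We verify (15). By the Chinese remainder theorem, the map $f\mapsto(f(v+u)\bmod u^m)_{v\in\mathbb F}$ is a linear bijection from univariate polynomials of degree at most $D$ onto $(\mathbb F[u]/u^m)^{Q}$. There are therefore unique linear functionals $\phi_v$ such that the coefficient of $u^D$ in $f$ equals
$$\sum_{v\in\mathbb F}\phi_v\big(f(v+u)\bmod u^m\big).$$
That coefficient is invariant under translations of $f$. By uniqueness, all the $\phi_v$ equal one functional $\phi$.

Take $f(u)=F_w(x+ut)$. Its coefficient of $u^D$ is $w_t$, and $f(v+u)\equiv C_w(x+vt)(ut)\pmod{u^m}$. Choose an $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$ with $\varphi(1)=1$. Then $\lambda_t(J)=\varphi(\phi(J(ut)))$ satisfies (15).

For large $k$, let $Q$ be the largest power of two not exceeding $\Lambda/\ln\Lambda$. Let $m$ be the largest integer with $2^QQ^{m-1}\le k$. Then $m=O(\Lambda/\ln\Lambda)$, so $\rho$, $Q^2e^Q$ and $k/d$ are all at most $k^{O(1/\ln\ln k)}$. For $R\ge\rho$, apply Lemma 6 with $h=\lfloor R/\rho\rfloor\ge R/(2\rho)$. ∎

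### C. Proof of Theorem 3, part 2

We use the following consequence of Efremenko's construction [18]. For every $a>0$ there are constants $q$ and $\theta_0>0$ such that, for all large $d$, there is a binary linear code of dimension $d$ and length $n_0\le\exp\exp((\ln d)^a)$ with this property. Each message bit can be recovered with probability greater than $1/2$ from $q$ non-adaptive queries, even if up to $\theta_0n_0$ positions are corrupted.

We extract blocks by the standard matching argument [20]. For each $t$, take a maximal family of disjoint sets of at most $q$ positions whose sum is identically $w_t$. By maximality and linearity, any $q$ positions outside their union are independent of $w_t$ when $w$ is uniform. If the union had at most $\theta_0n_0$ positions, setting them to zero would defeat the decoder. We may therefore keep exactly $\lceil\theta_0n_0/q\rceil$ sets for each $t$.

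Let $Q=2q$. Append $Qn_0$ positions that are always zero, and use them to pad the sets into disjoint blocks of size $Q$. Then (15) holds with $\mathcal V=\mathbb F_2$ and $\theta\ge\theta_0/(2q)$.

Choose $a=1/(2\nu)$ and $d=\lceil\exp((\ln\ln k)^\nu)\rceil$. Then $n_0=k^{o(1)}$, so the condition on $k$ in Lemma 6 holds for large $k$. The claim follows with $h=1$. ∎

## V. Conclusions

At fixed rate and accuracy, the multi-task relevance-rate function can be attained from a number of tasks quasi-polylogarithmic in the label alphabet. A rate constraint alone gives a weaker guarantee, whose worst-case cost is nearly linear in that alphabet. The additional property used by the learner is that an optimal encoder cannot be profitably refined.

Several questions remain. The optimal dependence on $k$ lies between $\ln\ln k$ and $\exp(O((\ln\ln k)^2))$. Our learner comes from a minimax argument and is not claimed to be efficient; even the IB of a known source is NP-hard [21]. We also do not show that the encoder optimized directly on the empirical task distribution attains the bound. Finally, the model assumes common inputs and exactly observed training tasks. Extending Theorem 1 to task-dependent inputs or to finitely many examples per task is open.

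## Appendix A: Proof of Theorem 2

Given $U$, draw $X_1,\dots,X_m$ independently from $P_{X|U}$. Their joint law $P_m$ satisfies
$$\mathcal D(P_m\|P_X^m)=\sum_{l=2}^mI(X_l;X_1,\dots,X_{l-1})\le(m-1)I(X;U).$$
Label these inputs independently using task $z$, and let $K_m$ be the number of distinct labels. For $v\in[0,1]$,
$$-v\ln v=\sum_{m\ge2}\frac{1-v-(1-v)^m}{m(m-1)}.$$
Summing over the labels and averaging over $U$ gives
$$H(Y|U,Z=z)=\sum_{m\ge2}\frac{\mathbb EK_m-1}{m(m-1)}.\tag{16}$$

The function
$$f_{m,z}(x^m)=\frac{\mathbb E[K_m-1\mid x^m,z]}{\min\{m,k\}-1}$$
lies in $[0,1]$ and does not depend on the encoder. Put $\xi_m=\sum_z(\hat\pi_T(z)-\pi(z))f_{m,z}$.

For fixed $x^m$, Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi_m}\le e^{\lambda^2/(8T)}$. Averaging over a centered Gaussian $\lambda$ of variance $2T$ gives $\mathbb Ee^{T\xi_m^2}\le\sqrt2$. By Markov's inequality and a union bound, with probability at least $1-\zeta$,
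$$\mathbb E_{P_X^m}e^{T\xi_m^2}\le2^{m-1/2}/\zeta\le(3/\zeta)^{m-1}\quad\text{for all }m\ge2.$$
On this event, Jensen's inequality and the Donsker–Varadhan inequality show that every encoder satisfies
$$T(\mathbb E_{P_m}\xi_m)^2\le(m-1)\big[I(X;U)+\ln(3/\zeta)\big].$$
Moreover,
$$\sum_{m\ge2}\frac{\min\{m,k\}-1}{m\sqrt{m-1}}\le\sum_{m=2}^k\frac1{\sqrt m}+2k\sum_{m>k}\Big(\frac1{\sqrt{m-1}}-\frac1{\sqrt m}\Big)\le4\sqrt k.$$
By (16), the empirical and true values of $H(Y|U,Z)$ differ by at most half the claimed bound. Applying the same estimate to a constant encoder controls $H(Y|Z)$. ∎

## Appendix B: Proof of Lemma 6

First let $h=1$. The input $X=(x,J)$ is uniform on $\mathcal N\times\mathcal V$. The task $(t,e)$ is uniform on $\{1,\dots,d\}\times\mathbb F_2$.

If no block of family $t$ contains $x$, the label is an erasure symbol. Otherwise it is $(B,\omega)$, where $B$ is the block containing $x$ and $\omega\in\mathbb F_2^B$ is uniform subject to
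$$\sum_{x'\in B}\omega(x')=e,\qquad\omega(x)=\lambda_t(J).$$
Each task uses at most $2^{Q-1}|\mathcal N|/Q+1\le k$ labels. By (15), $\lambda_t\ne0$. Hence, given $B$, the vector $\omega$ is uniform on its parity class.

Consider the deterministic encoder $U_w=J+C_w(x)$, whose output is independent of $x$. Given $U_w=u$, set $\beta(x')=\lambda_t(u+C_w(x'))$. Since $Q$ is even, (15) gives $\sum_{x'\in B}\beta(x')=w_t$. Averaging over the position $x\in B$ shows that
$$\frac{P(\omega|B,u)}{P(\omega|B)}=1+\frac1Q\sum_{x'\in B}(-1)^{\omega(x')+\beta(x')}.$$
Under $P(\omega|B)$, these $Q$ signs are uniform subject to having product $(-1)^{e+w_t}$.

Let $\bar\sigma$ and $\chi$ be the average and the product of $Q$ independent uniform signs. Put $\psi(v)=(1+v)\ln(1+v)$. Then
$$I(Y;U_w|Z=(t,e))=\theta\,\mathbb E\psi(\bar\sigma)+\theta(-1)^{e+w_t}\,\mathbb E[\chi\psi(\bar\sigma)].\tag{17}$$

The series $\psi(v)=v+\sum_{l\ge2}(-v)^l/(l(l-1))$ converges absolutely on $[-1,1]$. The moment $\mathbb E[\chi\bar\sigma^l]$ is the probability that $l$ uniform draws from $Q$ positions select each position an odd number of times. It is non-negative, and it vanishes for odd $l$. Keeping only $l=Q$ gives
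$$\mathbb E[\chi\psi(\bar\sigma)]\ge\frac{Q!}{Q^Q\,Q(Q-1)}\ge\frac{e^{-Q}}{Q^2}.$$

For general $h$, use $h$ independent copies of the input, each encoded with its own message, and let the task select a copy uniformly. There are now $hd$ pairs of tasks, each governed by its own message bit. The last term of (17) averages to zero under $\pi$.

For one pair, let $\xi$ be the difference between the training counts for $e=0$ and $e=1$. With $v=T/(hd)$, we have $\mathbb E\xi^2=v$ and $\mathbb E\xi^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac{v}{\sqrt{1+3v}}.$$
Choose each message bit to be the more frequent value of $e$ in its pair. By (17), the expected gap is at least $\theta e^{-Q}Q^{-2}/\sqrt{1+3v}$, which proves the lemma. ∎

## Appendix C: A Lower Bound for Every Learner

Let $X$ be uniform on $\{0,1\}^m$ and $k=2^m$. A task is a set $z\subseteq\{1,\dots,m\}$, and its label is $X$ with the coordinates outside $z$ set to zero. Under $\pi_l$, the task contains $l$ surely and each other coordinate independently with probability $1/2$. The encoder $U=X_l$ shows that $L_{\pi_l}(\ln2)=\ln2$.

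For an encoder of rate at most $\ln2$, put $c_j=I(U;X_j|X_1,\dots,X_{j-1})$, so that $\sum_jc_j\le\ln2$. Independence of the coordinates gives $I(Y;U|Z=z)\le\sum_{j\in z}c_j$. Thus $\mu_{\pi_l}(U)\le(\ln2+c_l)/2$.

Let $l$ be uniform. Given $T$ tasks, it is uniform on their intersection. The size of that intersection is distributed as $1+\mathrm{Bin}(m-1,2^{-T})$, whose reciprocal has mean at most $2^T/m$. Hence $\mathbb Ec_l\le(2^T/m)\ln2$.

If $T\le\log_2\log_2k-1$, every learner therefore has expected relevance at most $\tfrac34L_{\pi_l}(\ln2)$ for some $l$. ∎
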